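# Online Learning of Binary and $d$-ary Relations with Clustered Hypotheses

Claude

*Autonomous unpublished manuscript*

A $(k_1,\ldots,k_d)$-$d$-ary relation, in the sense of A. Nakamura and N. Abe (2002, *J. Comput. System Sci.* **65**, 224–256), is an $n\times\cdots\times n$ $\{0,1\}$-valued matrix whose indices in dimension $j$ fall into at most $k_j$ types. For fixed $k_j$, such a relation can be learned against an adversary with $O(n)$ mistakes. We ask whether this remains true when the learner has unlimited time but must predict with a consistent hypothesis that is itself clustered, into at most $K$ types per dimension. We show that, when all $k_j\ge2$, some constant $K$ suffices if and only if $d=2$ and $\min\{k_1,k_2\}=2$. For every constant $K$, the adversary can force $n(\log n)^{\Omega(k)}$ mistakes on $(k,k)$-binary relations with $k\ge3$, $n(\log n)^{\Omega(1)}$ mistakes on $(2,2,2)$-ternary relations, and $n^{1+\Omega(1/\log\log n)}$ mistakes on $(6,6,6)$-ternary relations. For $(k,k)$-binary relations with $\log^2n\le k\le K\le\sqrt n$, the optimal mistake bound is $n^{1+\varepsilon}$, where $\varepsilon$ is within a factor $O(\log\log n)$ of $\log k/\log K$. All of these results are unconditional.

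*Key Words:* binary relation; online learning; mistake bound model; proper learning; hypergraph coloring.

## 1. INTRODUCTION

A relation between large sets is often described by dividing each set into a few clusters and saying which clusters are related. A learner that keeps such a description can explain its predictions as well as make them. This paper is about the number of mistakes that keeping one costs.

Goldman et al. [10] introduced the online learning of binary relations with few row types. Nakamura and Abe [18] extended the problem to $d$-ary relations with at most $k_j$ types in dimension $j$. When $d$ and the $k_j$ are fixed and every dimension has $n$ indices, the halving algorithm [16] makes $O(n)$ mistakes in the adversary-directed model. Its hypotheses, however, are majority votes over exponentially many relations. The efficient learners later found for binary relations [8, 13] do not keep clustered hypotheses either.

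Nakamura and Abe also considered the approach of finding a clustered relation consistent with the known entries. They showed that this sample consistency problem is solvable in polynomial time for $(2,2)$-binary relations and NP-complete for $(2,2,2)$-ternary relations. We ask whether computation is the only obstacle to the approach. Give the learner unlimited time, and let its hypotheses have $K$ types per dimension, where $K$ is a constant as large as it likes. Can it then achieve a linear mistake bound?

For binary relations with two row types we show that it can, in polynomial time and with no extra types (Theorem 3.1). In every other nondegenerate case it cannot (Theorem 4.2). For every constant $K$, the adversary can force $n(\log n)^c$ mistakes on $(3,3)$-binary relations and on $(2,2,2)$-ternary relations, where $c>0$ is an absolute constant. So the contrast between $(2,2)$ and $(2,2,2)$ found in [18] persists when computation is free.

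The loss grows with the number of types. For $(k,k)$-binary relations with $k\ge4$, we show a lower bound of $\Omega(n(\log n)^{(k-3)/2})$ (Theorem 3.2). For $(6,6,6)$-ternary relations, we show a lower bound of $n^{1+\Omega(1/\log\log n)}$ (Theorem 4.3). Again both hold for every constant $K$.

In the other direction, a standard sampling argument gives $O(n^{1+\varepsilon})$ mistakes with a constant number of types, for each $\varepsilon>0$ (Theorem 4.1). For $(k,k)$-binary relations it gives $n^{1+O(\log k/\log K)}$ mistakes. We show that, once $k\ge\log^2n$, this trade-off is optimal up to a factor of $\log\log n$ in the term $\log k/\log K$ (Theorem 3.4).

Our model is that of equivalence queries with a restricted hypothesis class [2]. The best general results are due to Balcázar et al. [3] and Hanneke et al. [11]. They place the optimal mistake bound between $\max\{L,D-1\}$ and $O(LD\log D)$, where $L$ is the Littlestone dimension and $D$ is the dual Helly number. Here $L=\Theta(n)$, so these bounds alone do not decide whether $O(n)$ is attainable. Dense critical graphs give a quadratic lower bound when no extra types are allowed (see Section 2), but the argument fails as soon as $K$ exceeds their chromatic number. We know of no earlier superlinear lower bound that holds for all constant $K$. The nearest results in graph theory give graphs of large chromatic number whose subgraphs without four-cycles are all 3-colorable [19]. Those results restrict the shape of a subgraph, whereas we must control its number of edges.

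The adversaries for constant $K$ share one idea. They hold many candidate clusterings at once, and force each mistake at an entry that contradicts only a few of them. The contradicted candidates are repaired locally, and a candidate is dropped only after many repairs.

## 2. PRELIMINARIES

We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base 2. Let $d\ge2$ and $M:[n]^d\to\{0,1\}$. Two indices are of the same *type* in dimension $j$ if fixing the $j$th coordinate at either of them gives the same submatrix. For $\vec k=(k_1,\ldots,k_d)$, let $\mathcal M_{\vec k}$ be the class of matrices with at most $k_j$ types in each dimension $j$.

In each trial of the adversary-directed model, the adversary selects an unknown entry of the target $M\in\mathcal M_{\vec k}$, the learner predicts its value, and the value is revealed. A *$K$-clustered learner* is a deterministic learner that chooses, before each trial, a hypothesis $h\in\mathcal M_{(K,\ldots,K)}$ consistent with all known entries, and predicts with $h$. Its running time is unrestricted. For $K\ge\max_jk_j$, let $\mathrm{opt}_K(\vec k;n)$ be the smallest worst-case number of mistakes of such a learner.

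Our lower bounds use the following *coloring game* $G_d(k,Q)$, played on $n$ vertices. An *edge* is a tuple of $d$ distinct vertices. In each round the learner colors the vertices with $Q$ colors, and the adversary adds an edge that is monochromatic in this coloring. The adversary *survives $\mu$ rounds* if it can always play $\mu$ rounds and end with a $k$-colorable hypergraph, that is, one that has a $k$-coloring with no monochromatic edge.

**Lemma 2.1.** *If the adversary survives $\mu$ rounds of $G_d(k,K^{d-1})$, then $\mathrm{opt}_K(\vec k;n)\ge\mu$ for every vector $\vec k$, of any length, that has at least $d$ components greater than or equal to $k$.*

*Proof.* We use $d$ such dimensions and fix all other coordinates at 1. The adversary first reveals the value 1 at every diagonal entry $(v,\ldots,v)$.

Given a hypothesis $h$, color each $v\in[n]$ by the list of its types in the first $d-1$ dimensions of $h$. This uses at most $K^{d-1}$ colors. If $(v_1,\ldots,v_d)$ is monochromatic, then
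$$h(v_1,\ldots,v_d)=h(v_d,\ldots,v_d)=1.$$
The adversary presents the edge prescribed by its strategy and reveals the value 0. This entry was unknown, because $h$ is consistent and all known off-diagonal entries are 0. So each round costs one mistake.

Let $c$ be a proper $k$-coloring of the final hypergraph. All answers agree with the matrix that is 1 exactly when $c(v_1)=\cdots=c(v_d)$, and this matrix is in $\mathcal M_{\vec k}$. ∎

For example, Toft [21] constructed graphs with at most $n$ vertices and $\Omega(n^2)$ edges that are not 3-colorable, although all their proper subgraphs are. In $G_2(3,3)$ the adversary can play inside such a graph, so $\mathrm{opt}_3(3,3;n)=\Theta(n^2)$. A learner with four types defeats this strategy at once.

We will often arrange the vertices over a finite set $X$ with $|X|\le n$. Put $F=\lfloor n/|X|\rfloor$ and use only the vertex set $V=X\times[F]$, so that $|V|\ge n/2$. The vertex $(x,i)$ has *position* $x$, and $\{x\}\times[F]$ is the *fiber* of $x$. A function on $X$ is also regarded as a function on $V$.

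The learner's coloring induces a *plurality coloring* $\phi:X\to[Q]$, where $\phi(x)$ is a most frequent color in the fiber of $x$. Let $\nu$ be a distribution on $X^d$ with uniform marginals. Its *lift* draws $(x_1,\ldots,x_d)$ from $\nu$ and then draws each $v_i$ independently and uniformly from the fiber of $x_i$. Each $v_i$ is then uniform in $V$, and
$$\Pr[(v_1,\ldots,v_d)\text{ is monochromatic}]\ \ge\ Q^{-d}\Pr_\nu[\phi(x_1)=\cdots=\phi(x_d)].\tag{1}$$

Section 3 treats binary relations. Section 4 gives the general upper bound, the classification of all vectors $\vec k$, and the stronger lower bound for ternary relations. Section 5 lists what remains open.

## 3. LEARNING BINARY RELATIONS

### 3.1. Relations with Two Row Types

If a matrix has at most two row types, there is a vector $a\in\{0,1\}^n$ such that every column has one of the four *forms* $\mathbf0,\mathbf1,a,\bar a$. Algorithm Form-predict, shown in Fig. 1, tries the possible sets of forms in a fixed order.

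> **Algorithm Form-predict**
>
> For a nonempty set $P$ of at most $l$ forms, call a column *flat* if its known entries agree with a constant form in $P$. Let $E_P$ be the following linear system over $GF(2)$ in the unknowns $a_1,\ldots,a_n,b_1,\ldots,b_n$. For each nonflat column $j$, it contains
> - $a_i+b_j=M(i,j)$ for every known entry $(i,j)$;
> - $b_j=0$ if $\bar a\notin P$;
> - $b_j=1$ if $a\notin P$.
>
> Before each trial:
> 1. Find the first $P$ for which $E_P$ is solvable, and take any solution.
> 2. Give each flat column a constant form in $P$ that agrees with it.
> 3. Give each nonflat column $j$ the entries $a_i+b_j$, and predict with the resulting matrix.

**FIG. 1.** A learning algorithm with hypotheses in $\mathcal M_{(2,l)}$.

**Theorem 3.1.** *For every target in $\mathcal M_{(2,l)}$, Form-predict runs in polynomial time, uses only consistent hypotheses in $\mathcal M_{(2,l)}$, and makes at most $15(4n+1)$ mistakes.*

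*Proof.* If $P$ is the set of forms used by the target, every nonflat column has the form $a$ or $\bar a$, so the target solves $E_P$. Hence Step 1 always succeeds. The hypothesis is consistent and has at most two row types and $|P|$ column types.

Consider the mistakes made while a given $P$ is in use. A mistake in a flat column rules out a constant form for that column, so there are at most $2n$ such mistakes. A mistake in a nonflat column adds an equation that the current solution violates. Since $E_P$ never loses equations and has $2n$ unknowns, there are at most $2n+1$ such mistakes. There are at most 15 sets $P$. ∎

### 3.2. Relations with Four or More Types

**Theorem 3.2.** *For all fixed $K\ge k\ge4$,*
$$\mathrm{opt}_K(k,k;n)=\Omega\big(n(\log n)^{(k-3)/2}\big).$$

Before proving the theorem, we describe the adversary and then its supply of candidates. Both parts are stated for general $d$, because Section 4 uses them again.

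An *$(N,b,\gamma)$-scheme* for $G_d(k,Q)$ is a list of colorings $c_1,\ldots,c_N$ of a finite set $X$, each using $k-1$ colors, with the following property. For every $\phi:X\to[Q]$ there are a distribution $\nu$ on $X^d$ with uniform marginals and a set $B\subseteq[N]$ with $|B|\le b$ such that

- **(S1)** a tuple drawn from $\nu$ is monochromatic in $\phi$ with probability at least $\gamma$;
- **(S2)** for $\sigma\notin B$, no tuple in the support of $\nu$ is monochromatic in $c_\sigma$.

**Lemma 3.1.** *Suppose that $G_d(k,Q)$ has an $(N,b,\gamma)$-scheme on $X$, and put $\delta=\gamma Q^{-d}/(10d^2)$. If $1\le b\le\sqrt N$ and $F\ge\sqrt N/\delta$, then the adversary survives*
$$\mu=\big\lfloor\delta^2|V|\sqrt N/b^2\big\rfloor$$
*rounds.*

*Proof.* Put $\zeta=\delta/\sqrt N$ and $\Delta=\sqrt N/b$. Then $\zeta F\ge1$ and $\Delta\ge1$. In each round, the plurality coloring determines $\nu$ and $B$. Call $\sigma\in[N]$ *alive* as long as it has belonged to $B$ in at most $b\mu/N$ completed rounds. Some $\sigma$ is still alive after $\mu$ rounds.

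The adversary keeps a set $Z_\sigma\subseteq V$ for each alive $\sigma$. This set is initially empty and gains one vertex in each round in which $\sigma\in B$. Thus
$$|Z_\sigma|\le b\mu/N\le(\delta/b)\,\zeta|V|.\tag{2}$$
The adversary keeps all degrees at most $2\Delta$ and maintains three conditions for every alive $\sigma$:

- (i) every edge that is monochromatic in $c_\sigma$ meets $Z_\sigma$;
- (ii) no edge has two vertices in $Z_\sigma$;
- (iii) no fiber contains more than $2\zeta F$ vertices of $Z_\sigma$.

Draw $(v_1,\ldots,v_d)$ from the lift of $\nu$. By (1), it is monochromatic with probability at least $10d^2\delta$. We bound the probabilities of five bad events.

1. *Two of the $v_i$ coincide.* The probability is at most $d^2/F\le d^2\delta$.
2. *Some $v_i$ has degree at least $\Delta$.* At most $d\mu/\Delta$ vertices have such a degree, so the probability is at most $d^2\mu/(\Delta|V|)\le d^2\delta$.
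3. *Two of the $v_i$ lie in $Z_\sigma$ for the same alive $\sigma$.* The $v_i$ are independent given their positions. By (iii), the probability is at most $d^2N(2\zeta)^2\le4d^2\delta$.
4. *For some alive $\sigma\in B$, the fiber of $v_1$ contains at least $\zeta F$ vertices of $Z_\sigma$.* By (2), the probability is at most $b(\delta/b)=\delta$.
5. *For some alive $\sigma\in B$, some $v_i$ lies in $Z_\sigma$ or shares an edge with a vertex of $Z_\sigma$.* A vertex and its neighbors number at most $2d\Delta$. By (2), the probability is at most $bd\cdot2d\Delta\zeta=2d^2\delta$.

These probabilities sum to less than $10d^2\delta$, so some monochromatic tuple avoids all five events. The adversary adds it, and puts $v_1$ into $Z_\sigma$ for every alive $\sigma\in B$.

Condition (i) is preserved by (S2). Condition (ii) is preserved because events 3 and 5 were avoided, and (iii) because event 4 was avoided. The degree bound is preserved because event 2 was avoided.

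At the end, take an alive $\sigma$. Give $Z_\sigma$ a new color and use $c_\sigma$ elsewhere. By (i) and (ii), this is a proper $k$-coloring. ∎

We build schemes on $X=\mathbb Z_q^T$, where $q\ge3$. Let $A$ be the operator $Af(x)=\mathbb E f(x+\xi)$, where $\xi$ is uniform in $\{-1,0,1\}^T$. It is the $T$th tensor power of a symmetric Markov operator whose nontrivial eigenvalues have absolute value less than 1. Write $\hat f(a)$ for the Fourier coefficients of $f$, write $|a|$ for the number of nonzero coordinates of $a$, and put
$$I_\tau^{\le t}(f)=\sum_{a_\tau\ne0,\ |a|\le t}|\hat f(a)|^2.$$
Means and norms are taken under the uniform distribution. We use two known facts. In both, the constants do not depend on $T$.

- **(F1)** (Dinur et al. [9, Theorem 3.1].) For all $q$ and $\alpha>0$ there are $\eta>0$ and $t$ such that the following holds. If $f,g:\mathbb Z_q^T\to[0,1]$ have means at least $\alpha$, and $I_\tau^{\le t}(f)<\eta$ for every $\tau$, then $\mathbb E[g\cdot Af]\ge\eta$.
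- **(F2)** (Ahlswede and Gács [1].) For every $q$ there is $p\in(1,2)$ such that $\|Af\|_2\le\|f\|_p$ for all $f$.

For $J\subseteq[T]$ and $\vec s\in\mathbb Z_q^d$, define a distribution $\nu_{J,\vec s}$ on $X^d$ as follows. Draw $z$ uniformly from $X$, draw all $\xi_{i\tau}$ independently and uniformly from $\{-1,0,1\}$, and let
$$x_i(\tau)=\begin{cases}z(\tau)&\text{if }\tau\in J,\\ z(\tau)+s_i+\xi_{i\tau}&\text{if }\tau\notin J.\end{cases}$$
Its marginals are uniform. The next lemma is close to the same-set hitting theorems of Hązła et al. [12]. We derive it from (F1) by a standard restriction argument.

**Lemma 3.2.** *For all $q,d,Q$ there are $b_0$ and $\gamma>0$ with the following property. For every $T$ and every $\phi:\mathbb Z_q^T\to[Q]$, there is a set $J$ with $|J|\le b_0$ such that, for every $\vec s$, a tuple drawn from $\nu_{J,\vec s}$ is monochromatic in $\phi$ with probability at least $\gamma$.*

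*Proof.* Take $\eta$ and $t$ from (F1) with $\alpha=\min\{Q^{-2},1/(2d)\}$. For a $\{0,1\}$-valued $f$, define
$$\Phi(f)=\sum_a4^{-|a|}|\hat f(a)|^2.$$
Then $(\mathbb Ef)^2\le\Phi(f)\le\mathbb Ef$. If coordinate $\tau$ is fixed at a uniformly random value, Parseval's identity shows that the expected value of $\Phi$ for the restricted function is
$$\Phi(f)+3\sum_{a_\tau\ne0}4^{-|a|}|\hat f(a)|^2\ \ge\ \Phi(f)+4^{-t}I_\tau^{\le t}(f).$$

Start with the indicator function of a largest color class. While some coordinate has $I_\tau^{\le t}\ge\eta$, fix it at a value that increases $\Phi$ by at least $4^{-t}\eta$. The process stops after fixing a set $J$ of at most $b_0=\lceil4^t/\eta\rceil$ coordinates. The resulting function $f$ has mean at least $\Phi(f)\ge Q^{-2}$ and satisfies the influence condition of (F1).

The set $Y=\{x:Af(x)<\eta\}$ has density less than $\alpha$, since otherwise its indicator function would violate (F1). Hence, with probability at least $1/2$ over the coordinates of $z$ outside $J$, none of the $d$ points $z+s_i(1,\ldots,1)$ lies in $Y$. Independently, with probability at least $q^{-b_0}$, the coordinates of $z$ in $J$ take the fixed values.

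Given such a $z$, the $x_i$ are independent, and each lies in the chosen color class with probability at least $\eta$. So we may take $\gamma=q^{-b_0}\eta^d/2$. ∎

*Proof of Theorem 3.2.* Put $j=k-3$, $\ell=4j$, $q=(j+2)\ell$, and $T=\lfloor\frac12\log_qn\rfloor$. Divide $\mathbb Z_q$ into $j+2=k-1$ intervals of $\ell$ consecutive residues. For each $j$-element set $\sigma\subseteq[T]$, let $c_\sigma(x)$ be the interval containing $\sum_{\tau\in\sigma}x(\tau)$.

Given $\phi:\mathbb Z_q^T\to[K]$, take $J$ from Lemma 3.2 with $d=2$. Use the distribution $\nu_{J,(0,\ell+2)}$ and the set $B=\{\sigma:\sigma\subseteq J\}$.

The difference $x_2(\tau)-x_1(\tau)$ is 0 for $\tau\in J$ and lies in $[\ell,\ell+4]$ otherwise. If $\sigma\notin B$, the sum of these differences over $\sigma$ lies in
$$[\ell,\ j(\ell+4)]=[\ell,\ q-\ell],$$
so $c_\sigma(x_1)\ne c_\sigma(x_2)$.

We have obtained a $\big(\binom Tj,2^{b_0},\gamma\big)$-scheme for $G_2(k,K)$, where $b_0$ and $\gamma$ are constants. Since $F\ge\sqrt n-1$, Lemma 3.1 applies for large $n$ and gives $\Omega(nT^{j/2})$ rounds. Lemma 2.1 completes the proof. ∎

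### 3.3. Relations with Three Types

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every $K\ge3$ and all sufficiently large $n$,*
$$\mathrm{opt}_K(3,3;n)\ge n(\log n)^c.$$

With three colors we cannot set one aside for repairs. We instead place the vertices on a circle, move the vertices of a contradicted edge apart, and spread the displacement over their neighborhood. This use of a potential goes back to Minty's coloring criterion [17]. The theorem follows from Lemma 2.1 and the case $(d,k)=(2,3)$ of the next lemma.

**Lemma 3.3.** *There is an absolute constant $c>0$ such that, if $(d,k)$ is $(2,3)$ or $(3,2)$, then for every $Q$ and all sufficiently large $n$ the adversary survives at least $n(\log n)^c$ rounds of $G_d(k,Q)$.*

*Proof.* Put $q=24$, $T=\lfloor\frac12\log_{24}n\rfloor$, $X=\mathbb Z_{24}^T$, and $s_i=24i/d$. Take $b_0,\gamma$ from Lemma 3.2 and $p$ from (F2). Choose an absolute constant $c_1>0$ with $(1-8c_1)\cdot2/p>1$, and put
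$$\Delta=\lceil T^{c_1}\rceil,\qquad \delta=\frac{\gamma Q^{-d}}{2d^2},\qquad \mu=\lfloor\delta\Delta|V|\rfloor.$$
We show that the adversary survives $\mu$ rounds, which proves the lemma with $c=c_1/2$.

In each round, the adversary takes the set $J$ given by Lemma 3.2 for the plurality coloring, and adds an edge from the support of the lift of $\nu_{J,\vec s}$. We call this edge a *defect* of every $\tau\in J$. A coordinate $\tau$ is *alive* while it has at most $b_0\mu/T$ defects. Some coordinate is still alive after $\mu$ rounds.

Let $H$ be the current hypergraph, and let $H_\tau$ be $H$ without the defects of $\tau$. In measuring distances, two vertices are adjacent when they share an edge. The adversary keeps all degrees at most $\Delta$ and maintains the following condition for every alive $\tau$.

> $(*)$ The defects of $\tau$ are pairwise disjoint, and any two distinct vertices belonging to them are at distance at least 8 in $H_\tau$.

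*Choosing the next edge.* Let $W_\tau$ be the set of vertices within distance 7 in $H$ of a vertex in a defect of $\tau$. If $\tau$ is alive, then
$$|W_\tau|\le d\,(b_0\mu/T)\,(d\Delta)^7\le\zeta|V|,\qquad\text{where }\zeta=b_0(d\Delta)^8/T=O(T^{8c_1-1}).$$
A tuple $(v_1,\ldots,v_d)$ drawn from the lift is monochromatic with probability at least $2d^2\delta$. We bound the probabilities of four bad events.

1. *Some $v_i$ has degree $\Delta$.* The probability is at most $d^2\delta$.
2. *Two of the $v_i$ are within distance 7 in $H$.* This includes the case that they coincide. The probability is at most $d^2(d\Delta)^7/F=o(1)$.
3. *Some $v_i$ lies in $W_\tau$ for an alive $\tau\in J$.* The probability is at most $b_0d\zeta=o(1)$.
4. *Two of the $v_i$ lie in $W_\tau$ for the same alive $\tau$.*

To bound event 4, fix $\tau$ and $i\ne i'$, and condition on the coordinates of $z$ in $J$. Let $f(x)$ be the fraction of the fiber of $x$ that lies in $W_\tau$, regarded as a function of the remaining coordinates. Its mean is at most $24^{b_0}\zeta$. By the Cauchy–Schwarz inequality and (F2), the conditional probability that $v_i,v_{i'}\in W_\tau$ is
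$$\mathbb E_z\big[Af(z+s_i\mathbf1)\,Af(z+s_{i'}\mathbf1)\big]\le\|Af\|_2^2\le\|f\|_p^2\le(24^{b_0}\zeta)^{2/p}.$$
Thus event 4 has probability at most $d^2T(24^{b_0}\zeta)^{2/p}$, which is $o(1)$ by the choice of $c_1$.

For large $n$, some monochromatic tuple therefore avoids all four events, and the adversary adds it. If $\tau\in J$, then $H_\tau$ is unchanged, and $(*)$ is preserved because events 2 and 3 were avoided. If $\tau\notin J$, a shortest path violating $(*)$ would use the new edge exactly once. It would enter and leave that edge at two vertices of $W_\tau$, which is impossible because event 4 was avoided.

*Coloring the final hypergraph.* Take an alive $\tau$. For a vertex $v$ at position $x$, let $\theta(v)=x(\tau)/24\in\mathbb R/\mathbb Z$. On each defect $(v_1,\ldots,v_d)$ of $\tau$, set $\psi_0(v_i)=i/d$. For every vertex $v$, define
$$\psi(v)=\min\Big\{1,\ \min_u\big(\psi_0(u)+\tfrac1{12}\,\mathrm{dist}_{H_\tau}(u,v)\big)\Big\},$$
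where $u$ ranges over the vertices of the defects. By $(*)$ and the inequality $1/d+8/12\ge1$, the function $\psi$ extends $\psi_0$. Its values on any edge of $H_\tau$ lie in an interval of length $1/12$.

We claim that for every edge $(v_1,\ldots,v_d)$ there is $\omega\in\mathbb R/\mathbb Z$ such that each point $\theta(v_i)+\psi(v_i)$ is within $1/12$ of $\omega+i/d$. On a defect, the $\theta(v_i)$ are equal, so the claim holds with no error. On any other edge, the noise $\xi_{i\tau}$ contributes an error of at most $1/24$, and so does $\psi$.

Divide the circle into $k$ half-open arcs of equal length, and color $v$ by the arc containing $\theta(v)+\psi(v)$. If $d=2$, the two points of an edge are at distance at least $1/3$, so they lie in different arcs. If $d=3$, each gap between consecutive points of an edge has length at most $1/2$, so the three points do not lie in one half-open semicircle. In both cases the coloring is proper. ∎

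### 3.4. Relations with Many Types

We now let $k$ and $K$ grow with $n$.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all $\log^2n\le k\le K\le\sqrt n$,*
$$n^{\,1+\frac{c\log k}{\log K\,\log\log n}}\ \le\ \mathrm{opt}_K(k,k;n)\ \le\ n^{\,1+\frac{C\log k}{\log K}}.$$

The lower bound joins nearly antipodal points, as in the construction of Bollobás and Erdős [6]. It colors them with random caps, as in Karger et al. [14].

*Proof.* For the upper bound, apply Theorem 4.1 below with $r=\lfloor(1+\log K/\log k)/2\rfloor$. We have $r\ge\log K/(3\log k)$, and $4(k^2+2n\ln k)\le nk\le n^{1+\log k/\log K}$ for large $n$.

For the lower bound we play $G_2(k,K)$. Put $m=\lfloor\log n/\log\log n\rfloor$. Divide $[-1,1]^m$ into $m^m\le n$ equal subcubes, and let $X$ be the set of their centers. By the law of large numbers, all but a fraction $o(1)$ of the centers have Euclidean norm at least $\sqrt m/4$.

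Let $\Delta$ be a positive integer. Call a vertex *available* if its position has norm at least $\sqrt m/4$ and its degree is less than $\Delta$. The adversary joins only available vertices. During the first $\lfloor\Delta|V|/8\rfloor$ rounds, at least half of the vertices are available. The available vertices of some color therefore occupy a set $Y$ of at least $|X|/(2K)$ positions.

Two subsets of $[-1,1]^m$, each occupying a fraction at least $\alpha$ of its volume, are at distance $O(\sqrt{\log(2/\alpha)})$, with an absolute implied constant [15, Chap. 2]. Apply this to the subcubes of $Y$ and of $-Y$. We obtain $x,y\in Y$ with $|x+y|=O(\sqrt{\log K})$. Their unit vectors $\hat x,\hat y$ satisfy
$$|\hat x+\hat y|\le\frac{2|x+y|}{|x|}\le\eta,\qquad\text{where }\eta=C_1\sqrt{(\log K)/m}$$
and $C_1$ is an absolute constant.

Suppose first that $\eta\le1/2$, so that $x\ne y$. Put $\Delta=\lfloor k^{1/(4\eta^2)}\rfloor$. In each round, the adversary joins available vertices of the same color at such positions $x,y$.

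To color the final graph, draw a standard Gaussian vector $g\in\mathbb R^m$. Select a nonisolated vertex at position $x$ if $\langle g,\hat x\rangle\ge\frac12\sqrt{\ln k}$. For large $k$, each such vertex is selected with probability at least $k^{-1/4}$. Both ends of an edge are selected only if $\langle g,\hat x+\hat y\rangle\ge\sqrt{\ln k}$, which has probability at most $k^{-1/(2\eta^2)}$.

The selected vertices with no selected neighbor form an independent set. It contains a given nonisolated vertex with probability at least
$$k^{-1/4}-\Delta k^{-1/(2\eta^2)}\ \ge\ k^{-1/4}-k^{-1}\ \ge\ \tfrac12k^{-1/4}.$$
So $k$ independent draws all miss this vertex with probability at most $\exp(-k^{3/4}/2)<1/n$. Hence the graph is $k$-colorable.

If $\eta>1/2$, put $\Delta=k-1$ and join any two available vertices of the same color. They exist because $|V|/2>K$. The final graph has maximum degree less than $k$, so it is $k$-colorable.

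In both cases $\Delta\ge\frac12k^{\max\{1,\,1/(4\eta^2)\}}$. For large $n$, the adversary thus survives at least $nk^{1/(8\eta^2)}$ rounds, and Lemma 2.1 gives the stated bound. ∎

## 4. LEARNING GENERAL $d$-ARY RELATIONS

### 4.1. An Upper Bound

The following bound is an instance of the known method of replacing the halving vote by a vote over a random sample [7]; see also [11]. We record its dependence on the number of types.

**Theorem 4.1.** *Let $k=\max_jk_j$, and let $r\ge1$ be an integer. If $K\ge k^{2r-1}$, then*
$$\mathrm{opt}_K(\vec k;n)\le4n^{d/r}(k^d+dn\ln k).$$

*Proof.* Let $\mathcal V$ be the set of matrices in $\mathcal M_{\vec k}$ that are consistent with the known entries, and put $\varepsilon=n^{-d/r}/4$. Call an entry *settled* if all but a fraction at most $\varepsilon$ of $\mathcal V$ give it the same value.

Draw $2r-1$ members of $\mathcal V$ independently and uniformly. Their majority vote misses the prevailing value at a given settled entry with probability at most $\binom{2r-1}r\varepsilon^r<n^{-d}$. So some such vote has the prevailing value at every settled entry, and the learner predicts with it. This hypothesis is consistent, and it has at most $k^{2r-1}$ types in each dimension.

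At every entry, at least a fraction $\varepsilon$ of $\mathcal V$ agrees with the hypothesis. Each mistake therefore multiplies $|\mathcal V|$ by at most $1-\varepsilon$. The bound follows from $|\mathcal M_{\vec k}|\le2^{k^d}k^{dn}$. ∎

Fix $\vec k$ and $\varepsilon>0$. Taking $r$ constant shows that a constant number of types gives $O(n^{1+\varepsilon})$ mistakes. Taking $r$ proportional to $\log n$ shows that $n^\varepsilon$ types give $O(n)$ mistakes.

### 4.2. When a Linear Mistake Bound Is Possible

**Theorem 4.2.** *Let $d\ge2$ and $k_1,\ldots,k_d\ge2$ be fixed. There is a constant $K$ with $\mathrm{opt}_K(\vec k;n)=O(n)$ if and only if $d=2$ and $\min\{k_1,k_2\}=2$. In all other cases,*
$$\mathrm{opt}_K(\vec k;n)\ge n(\log n)^c$$
*for every constant $K$ and all sufficiently large $n$, where $c>0$ is an absolute constant.*

*Proof.* If $d=2$ and $\min\{k_1,k_2\}=2$, use Theorem 3.1, transposing the matrix if necessary. If $d=2$ and $k_1,k_2\ge3$, apply Lemmas 2.1 and 3.3 to $G_2(3,K)$. If $d\ge3$, apply them to $G_3(2,K^2)$. ∎

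### 4.3. A Stronger Lower Bound for Ternary Relations

The product space of Section 3.2 supplies only polylogarithmically many candidates. For ternary relations we can replace it by a torus, whose characters supply far more.

**Theorem 4.3.** *Suppose that at least three components of $\vec k$ are at least 6. For every $K$ there is $c_K>0$ such that, for all sufficiently large $n$,*
$$\mathrm{opt}_K(\vec k;n)\ge n^{1+c_K/\log\log n}.$$

We need three facts about lattices. Write $\lambda(\Lambda)$ for the length of a shortest nonzero vector of $\Lambda$, and $\Lambda^*$ for its dual lattice in the span of $\Lambda$.

- **(L1)** (Minkowski–Hlawka theorem.) For all large $m$, there is a lattice $\Lambda\subset\mathbb R^m$ of rank $m$ and determinant 1 with $\lambda(\Lambda)\ge\sqrt m/5$.
- **(L2)** (Banaszczyk [4].) If $\Lambda$ has rank $r$, every point of its span is within distance $r/\lambda(\Lambda)$ of $\Lambda^*$.
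- **(L3)** (Banaszczyk [5].) If $a\in\Lambda$ is drawn with probability proportional to $\exp(-\pi|a|^2/s^2)$, then for all $z\ne0$ and $t>0$,
$$\Pr[|\langle a,z\rangle|\ge t]\le2\exp\big(-\pi t^2/(s^2|z|^2)\big).$$

Fix $\Lambda$ as in (L1), and give the torus $\mathbb T=\mathbb R^m/\Lambda^*$ its uniform measure. Its characters are $y\mapsto e^{2\pi i\langle a,y\rangle}$ for $a\in\Lambda$.

The next lemma plays the part of Lemma 3.2. Its proof combines (L2) with the classical arguments of Varnavides and Bogolyubov (see [20]).

**Lemma 4.1.** *For every $Q$ there are $\gamma>0$ and $r\ge1$, independent of $m$, with the following property. For every $u\in\mathbb R^m$ and every measurable $Q$-coloring of $\mathbb T$, there is $z$ with $|z|\le5r/\sqrt m$ such that the triple*
$$(y_1,\ y_2,\ 2y_2-y_1+u+z)$$
*is monochromatic with probability at least $\gamma$, where $y_1,y_2\in\mathbb T$ are independent and uniform.*

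*Proof.* By van der Waerden's theorem, there is $W$ such that every $Q$-coloring of $[W]$ has a monochromatic three-term arithmetic progression. Apply this to the points $y+iy'$, $i\in[W]$, where $y,y'\in\mathbb T$ are independent and uniform. Multiplication by a nonzero integer preserves the uniform measure on $\mathbb T$. So each of the at most $W^2$ three-term subprogressions is distributed as $(y_1,y_2,2y_2-y_1)$.

Put $\gamma=1/(2QW^2)$. It follows that the indicator function $f$ of some color class satisfies $\Psi(0)\ge2\gamma$, where
$$\Psi(w)=\mathbb E\,f(y_1)f(y_2)f(2y_2-y_1+w)=\sum_{a\in\Lambda}\hat f(a)^2\hat f(-2a)\,e^{2\pi i\langle a,w\rangle}.$$

Let $S=\{a:|\hat f(a)|>\gamma/2\}$. By Parseval's identity, $|S|\le r:=4/\gamma^2$. By the Cauchy–Schwarz inequality, the terms with $a\notin S$ have total absolute value at most $\gamma/2$. Hence $\Psi(w)\ge\Psi(0)-\gamma\ge\gamma$ whenever $\langle a,w\rangle$ is an integer for all $a\in S$.

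If $S\subseteq\{0\}$, take $z=0$. Otherwise the lattice $\Lambda'$ generated by $S$ has rank at most $r$, and $\lambda(\Lambda')\ge\sqrt m/5$. Let $u'$ be the orthogonal projection of $u$ onto its span. By (L2), there is $z$ with $|z|\le5r/\sqrt m$ and $u'+z\in(\Lambda')^*$. Then $\langle a,u+z\rangle$ is an integer for all $a\in S$, as required. ∎

**Lemma 4.2.** *For every $Q$ there are $\gamma,\kappa\in(0,1)$ such that, for all large $m$, the game $G_3(6,Q)$ has a $(\lfloor e^{\kappa m}\rfloor,m^2,\gamma)$-scheme on a set of size $m^{2m}$.*

*Proof.* Take $\gamma$ and $r$ from Lemma 4.1, and put $R=5r/\sqrt m$. Let $X=m^{-2}\Lambda^*/\Lambda^*$, which has $m^{2m}$ elements. By (L2), every point of $\mathbb T$ is within distance $5m^{-3/2}$ of $X$. Rounding a uniform point of $\mathbb T$ to the nearest point of $X$ gives a uniform point of $X$. We write $\|t\|$ for the distance from a real number $t$ to the nearest integer.

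*A distribution on characters.* Let $w_a=\exp(-\pi|a|^2/s^2)$. The sum $\sum_{a\in\Lambda}w_a$ increases continuously from 1 as $s$ increases from 0, and it is at least $s^m$ by Poisson summation. So it equals 2 for some $s\le2$. Fix this $s$, and draw $a$ with probability $w_a/2$.

The weights of the nonzero vectors sum to 1, and each is at most $1/2$ because $w_a=w_{-a}$. Since $w_{2a}=w_a^4$, we have
$$\Pr[a\in2\Lambda]\le\tfrac12\big(1+\tfrac18\big)=\tfrac9{16}.$$
For each $a\notin2\Lambda$, half of the elements $u$ of $\frac12\Lambda^*/\Lambda^*$ satisfy $\langle a,u\rangle\equiv\frac12\pmod1$. We can therefore fix $u$ for which this congruence has probability at least $7/32$.

Applying (L3) to the coordinate vectors gives $\Pr[|a|>m]\le2me^{-\pi m/4}$. So for large $m$ the event
$$\langle a,u\rangle\equiv\tfrac12\pmod1\quad\text{and}\quad|a|\le m\tag{3}$$
has probability at least $1/5$. Let $\mathcal D$ be the distribution of $a$ conditioned on (3). For $a$ in its support and large $m$, rounding a point $y$ to $X$ changes $\langle a,y\rangle$ by at most $5m^{-1/2}\le1/100$.

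By (L3), there is $\kappa\in(0,1)$, depending only on $r$, such that for large $m$,
$$\Pr_{a\sim\mathcal D}\big[\|\langle a,z\rangle\|>1/25\big]\le\tfrac12e^{-\kappa m}\qquad\text{whenever }|z|\le2R.\tag{4}$$

*The candidates.* Put $N=\lfloor e^{\kappa m}\rfloor$ and draw $a_1,\ldots,a_N$ independently from $\mathcal D$. Consider an element $z'$ of $X$ that has a representative of length at most $2R$. By (4), the probability that $\|\langle a_\sigma,z'\rangle\|>1/25$ for at least $m^2$ indices $\sigma$ is at most
$$\binom N{m^2}(2N)^{-m^2}\le2^{-m^2}.$$
Since $m^{2m}2^{-m^2}<1$ for large $m$, we can fix the $a_\sigma$ so that this happens for no such $z'$.

Now let $z$ be any vector with $|z|\le R$. Rounding it to $m^{-2}\Lambda^*$ gives a vector of length at most $2R$ and changes each $\langle a_\sigma,z\rangle$ by at most $1/100$. Hence the set
$$B(z)=\{\sigma:\|\langle a_\sigma,z\rangle\|>1/20\}$$
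has at most $m^2$ elements.

Divide $\mathbb R/\mathbb Z$ into five half-open arcs of equal length, and let $c_\sigma(x)$ be the arc containing $\langle a_\sigma,x\rangle$.

*Verification.* Given $\phi:X\to[Q]$, extend it to $\mathbb T$ by rounding, and take $z$ from Lemma 4.1. Let $\nu$ be the distribution of the triple $(x_1,x_2,x_3)$ obtained by rounding the triple in that lemma, and let $B=B(z)$. The marginals of $\nu$ are uniform, and (S1) holds.

Let $\sigma\notin B$. Before rounding, the triple satisfies $y_1-2y_2+y_3=u+z$. By (3),
$$\|\langle a_\sigma,x_1-2x_2+x_3\rangle\|\ \ge\ \frac12-\frac1{20}-\frac4{100}\ >\ \frac25.$$
If the triple were monochromatic in $c_\sigma$, the left-hand side would be less than $2/5$. This proves (S2). ∎

*Proof of Theorem 4.3.* Apply Lemma 4.2 with $Q=K^2$ and $m=\lfloor\log n/(4\log\log n)\rfloor$. Then $|X|\le\sqrt n$ and $m^4\le N\le n^{o(1)}$ for large $n$, so Lemma 3.1 applies. The adversary survives $\Omega(ne^{\kappa m/2}/m^4)$ rounds of $G_3(6,K^2)$, and Lemma 2.1 gives the theorem. ∎

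## 5. CONCLUDING REMARKS

Apart from binary relations with two row types or two column types, no learner can combine a linear mistake bound with hypotheses that have boundedly many clusters. An oracle for the sample consistency problem would not change this, and neither would any constant number of spare clusters.

We have not determined the exact order of $\mathrm{opt}_K$ for fixed $\vec k$ and large fixed $K$. For binary relations it lies between $n$ times a power of $\log n$ and $n^{1+O(1/\log K)}$. In particular, it is open whether some constant number of types allows $(3,3)$-binary relations to be learned with $n^{1+o(1)}$ mistakes. It is also open how fast $K$ must grow with $n$ to permit $O(n)$ mistakes. Our results show only that it must be unbounded and that $n^\varepsilon$ suffices for every $\varepsilon>0$.

## REFERENCES

1. R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, *Ann. Probab.* **4** (1976), 925–939.
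2. D. Angluin, Negative results for equivalence queries, *Mach. Learning* **5** (1990), 121–150.
3. J. L. Balcázar, J. Castro, D. Guijarro, and H.-U. Simon, The consistency dimension and distribution-dependent learning from queries, *Theoret. Comput. Sci.* **288** (2002), 197–215.
4. W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* **296** (1993), 625–635.
5. W. Banaszczyk, Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$, *Discrete Comput. Geom.* **13** (1995), 217–231.
6. B. Bollobás and P. Erdős, On a Ramsey–Turán type problem, *J. Combin. Theory Ser. B* **21** (1976), 166–168.
7. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, Oracles and queries that are sufficient for exact learning, *J. Comput. System Sci.* **52** (1996), 421–433.
8. P. Christiano, Online local learning via semidefinite programming, *in* "Proc. 46th ACM Symposium on Theory of Computing," 2014.
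9. I. Dinur, E. Mossel, and O. Regev, Conditional hardness for approximate coloring, *SIAM J. Comput.* **39** (2009), 843–873; arXiv:cs/0504062.
10. S. A. Goldman, R. L. Rivest, and R. E. Schapire, Learning binary relations and total orders, *SIAM J. Comput.* **22** (1993), 1006–1034.
11. S. Hanneke, R. Livni, and S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *in* "Proc. 34th Conference on Learning Theory," 2021.
12. J. Hązła, T. Holenstein, and E. Mossel, Product space models of correlation: Between noise stability and additive combinatorics, *Discrete Anal.* (2018), Paper 20.
13. M. Herbster, S. Pasteris, and M. Pontil, Mistake bounds for binary matrix completion, *in* "Advances in Neural Information Processing Systems 29," 2016, pp. 3954–3962.
14. D. Karger, R. Motwani, and M. Sudan, Approximate graph coloring by semidefinite programming, *J. ACM* **45** (1998), 246–265.
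15. M. Ledoux, "The Concentration of Measure Phenomenon," Amer. Math. Soc., Providence, 2001.
16. N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Mach. Learning* **2** (1988), 285–318.
17. G. J. Minty, A theorem on $n$-coloring the points of a linear graph, *Amer. Math. Monthly* **69** (1962), 623–624.
18. A. Nakamura and N. Abe, Online learning of binary and $n$-ary relations over clustered domains, *J. Comput. System Sci.* **65** (2002), 224–256.
19. T. Nguyen and B. Walczak, On the solution to the Erdős–Hajnal problem on high-girth high-chromatic subgraphs, arXiv:2609.40192, 2026.
20. T. Tao and V. Vu, "Additive Combinatorics," Cambridge Univ. Press, Cambridge, 2006.
21. B. Toft, On the maximal number of edges of critical $k$-chromatic graphs, *Studia Sci. Math. Hungar.* **5** (1970), 461–470.
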